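\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,natbib,enumitem}
\usepackage[margin=2cm]{geometry}

\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\,\mathrm{d}}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Adaptive Comparison of Margins under Symmetric Copulas using Bernstein Polynomials}
\author{Claude}
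\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\textwidth}{0.8pt}
\begin{abstract}
In this work, the quantile--quantile map between the margins of a random pair is estimated from a random sample, assuming only that the margins are continuous and that the copula is symmetric. The empirical quantile--quantile plot is corrected by Bernstein polynomial statistics that measure the asymmetry of the ranks. For every symmetric copula, singular ones included, the corrected estimator attains the local asymptotic minimax bound of the model in which the copula is known. This is an analogue of Stone's theorem in which the centre of symmetry is an unknown curve. The variance is strictly reduced at some quantiles whenever the copula has a continuously differentiable, nonconstant density. For a Baire-typical symmetric copula, the error on the probability scale is of smaller order than $n^{-1/2}$. A multiplier bootstrap gives confidence bands whose asymptotic coverage holds uniformly over symmetric copulas. Finally, the estimator is asymptotically independent of every rank test of symmetry, and the local power envelope for testing symmetry is determined at every symmetric copula.
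\end{abstract}
\noindent\rule{\textwidth}{0.8pt}

\section{Introduction}

Whether a copula is symmetric is one of the first questions asked about bivariate data, and many tests now address it. \cite{Genest2012} compared the empirical copula with its transpose, \cite{Harder2017} treated higher dimensions, \cite{Beare2020} calibrated the comparison by randomization, and \cite{Baringhaus2025} used pattern frequencies. \cite{Lyu2022} smoothed the statistics of \cite{Genest2012} with Bernstein polynomials. They gave two reasons for running such a test: it guides the choice of a copula family and, together with a comparison of the margins, it decides whether the pair is exchangeable. This leaves open how much is gained once symmetry has been accepted, and how the margins should then be compared.

In this work, it is shown that for comparing the margins, symmetry alone is asymptotically worth as much as complete knowledge of the copula. Specifically, let $(X,Y)$ have continuous margins $F$ and $G$, so that its copula $C$ is the distribution function of $(U,V)=(F(X),G(Y))$, and suppose that
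\begin{equation*}
\mathscr{H}_0:\quad C(u,v)=C(v,u)\quad\text{for all }(u,v)\in[0,1]^2 .
\end{equation*}
The margins are compared through the quantile--quantile (QQ) map $\phi=G^{-1}\circ F$. The difference $\phi(x)-x$ is the shift function of \cite{Doksum1974}, also known as the quantile treatment effect. Under $\mathscr{H}_0$ the pair $(\phi(X),Y)$ is exchangeable, so the graph of $\phi$ acts as a curved axis of symmetry. The usual estimator of $\phi$, the empirical QQ plot, ignores the pairing of the data. Below, a single estimator is constructed which, at every symmetric $C$, attains the local asymptotic minimax bound for estimators that know $C$. Fitting a family of symmetric copulas, even the correct one, therefore brings no improvement at the scale $n^{-1/2}$. No density is assumed, nor the continuous partial derivatives required by \cite{Segers2012} and \cite{Lyu2022}.

The model for this result is the theorem of \cite{Stone1975}, anticipated by \cite{Stein1956}: the centre of any symmetric law on the line can be estimated as well as if its shape were known. For copula models, information bounds were derived by \cite{Bickel1993} and \cite{Klaassen1997}, and \cite{Chen2006} constructed efficient estimators of the margins. These works use a parametric family of smooth copula densities. The device employed here, a regression on a growing number of statistics that estimate zero, was used by \cite{Newey1988} for symmetric regression errors and by \cite{Peng2005} for pairs with equal margins. The main new step is the matching lower bound. When $C$ is singular, a small change of the margins can produce a law singular to the original one, and it is not clear which changes have a score. Lemma~\ref{lem:flow} shows, for every copula, that each function orthogonal to the influence functions of polynomial rank statistics is the score of a change of margins.

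The paper proceeds as follows. Section~\ref{sec:est} defines the estimator, establishes its limit and its optimality, and extends both to higher dimensions. Section~\ref{sec:boot} develops a multiplier bootstrap. The gain over the empirical QQ plot is studied in Section~\ref{sec:gain}, and consequences for testing are drawn in Section~\ref{sec:test}. Section~\ref{sec:final} discusses the limits of the results. The longer proofs are collected in the Appendix.

\section{New estimation procedure based on Bernstein polynomials}\label{sec:est}

\subsection{Description of the estimator}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with marginal empirical distribution functions $F_n$ and $G_n$. Put $\bm U_i=(F(X_i),G(Y_i))$ and $\widehat{\bm U}_i=(F_n(X_i),G_n(Y_i))$. Denote by $\mu$ the probability measure of $C$, and by $\widehat\mu_n$ the empirical measure of the $\widehat{\bm U}_i$, whose distribution function is the empirical copula $\widehat C_n$. Points of the square are written $\bm u=(u_1,u_2)$ or $(u,v)$. Quantile functions are left-continuous, and the argument of $G_n^{-1}$ is truncated to $[1/n,1]$.

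On the probability scale, the error of the empirical QQ plot $G_n^{-1}\circ F_n$ is
\begin{equation*}
G\circ G_n^{-1}\circ F_n\circ F^{-1}(t)-t=\frac1n\sum_{i=1}^n\psi_t(\bm U_i)+o_P(n^{-1/2}),\qquad
\psi_t(\bm u)=\II(u_1\le t)-\II(u_2\le t).
\end{equation*}
The idea is that chance asymmetry in the ranks reveals part of this error. With $P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$, let
\begin{equation*}
\cP_m=\Big\{\sum_{k=0}^m\sum_{\ell=0}^m a_{k\ell}P_{m,k}(u)P_{m,\ell}(v):\ a_{k\ell}=-a_{\ell k}\Big\},\qquad \cP=\bigcup_m\cP_m .
\end{equation*}
Thus $\cP_m$ consists of all antisymmetric polynomials of degree at most $m$ in each variable. For $f\in\cP$, the rank statistic
\begin{equation*}
\int f\dd\widehat\mu_n=\frac12\int_0^1\!\!\int_0^1\partial_1\partial_2f(u,v)\big\{\widehat C_n(u,v)-\widehat C_n(v,u)\big\}\dd u\dd v
\end{equation*}
is a linear functional of the process used for testing symmetry, and under $\mathscr{H}_0$ it estimates zero. Its influence function \citep{Ruymgaart1972} is $Rf$, where for any polynomial $f$,
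\begin{equation}\label{eq:R}
Rf(\bm u)=f(\bm u)+\sum_{j}\int\partial_jf(\bm w)\{\II(u_j\le w_j)-w_j\}\dd\mu(\bm w).
\end{equation}
Let $\widehat R$ be the same operator with $\widehat\mu_n$ in place of $\mu$. Let $\|f\|_*^2$ be the sum of the Lebesgue integrals over the square of the squared partial derivatives of $f$ of orders $0$ to $4$. For a penalty $\lambda>0$ and $t\in[0,1]$, set
\begin{equation}\label{eq:ridge}
\widehat f_t=\mathop{\rm argmin}_{f\in\cP_m}\Big\{\int(\psi_t-\widehat Rf)^2\dd\widehat\mu_n+\lambda\|f\|_*^2\Big\},\qquad
\widehat d_n(t)=\int\widehat f_t\dd\widehat\mu_n .
\end{equation}
This is a ridge regression on the ranks, with the same design matrix for all $t$. The proposed estimator is
\begin{equation*}
\widehat\phi_n=G_n^{-1}\circ\widetilde F_n,\qquad \widetilde F_n=F_n-\widehat d_n\circ F_n .
\end{equation*}

\subsection{Asymptotic behaviour of the estimator}

Apart from $\mathscr{H}_0$ and the continuity of the margins, the only condition concerns the tuning constants. It places no upper bound on the order $m$.

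\begin{assumption}\label{ass}
The nonrandom sequences $m=m_n$ and $\lambda=\lambda_n$ satisfy $m\to\infty$, $\lambda\to0$ and $n\lambda^3\to\infty$.
\end{assumption}

Let $C$ be symmetric, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The antisymmetric functions form a subspace $L^2_a$, the orthogonal complement of the symmetric ones. By a change of variables, $R$ commutes with the exchange of coordinates, so it preserves both symmetry and antisymmetry. Let $\cN$ be the closure of $R\cP$, and define $\cT$ by the orthogonal decomposition
\begin{equation}\label{eq:dec}
L^2_a=\cN\oplus\cT .
\end{equation}
Let $\psi_t^*$ be the projection of $\psi_t$ on $\cT$. Let $\ZZ_C$ be the centred Gaussian process with covariance $\langle\psi_t^*,\psi_{t'}^*\rangle$, and put $\sigma_C^2(t)=\|\psi_t^*\|^2$. The paths of $\ZZ_C$ can be taken continuous, because
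\begin{equation}\label{eq:incr}
\|\psi_t^*-\psi_{t'}^*\|^2\le\|\psi_t-\psi_{t'}\|^2\le2|t-t'| .
\end{equation}

The variance $\sigma_C^2$ is an inverse Fisher information in the variational sense of \cite{Huber1964}. For $s\in L^2_a$ put $h_s(t)=\langle s,\psi_t\rangle$, and for a continuous function $h$ on $[0,1]$ put
\begin{equation*}
I_C(h)=\sup_{f\in\cP}\big[2\EE\{h(V)\partial_2f(U,V)\}-\|f\|^2\big].
\end{equation*}

\begin{prop}\label{prop:info}
Let $C$ be symmetric. A function $s\in L^2_a$ lies in $\cT$ if and only if some continuous $h$ satisfies
\begin{equation}\label{eq:score}
\langle s,f\rangle=\EE\{h(V)\partial_2f(U,V)\}\qquad\text{for all }f\in\cP,
\end{equation}
and then $h=h_s$. Moreover,
\begin{equation}\label{eq:dual}
\sigma_C^2(t)=\inf_{f\in\cP}\|\psi_t-Rf\|^2=\sup\{h(t)^2:I_C(h)\le1\}.
\end{equation}
\end{prop}

\begin{proof}
For $f\in\cP$, symmetry reduces \eqref{eq:R} to $Rf=f-\int\partial_2f(\bm w)\psi_{w_2}\dd\mu(\bm w)$. Hence $s\in\cT$ if and only if \eqref{eq:score} holds with $h=h_s$. If \eqref{eq:score} holds with some $h$, take $f=p(v)-p(u)=\int_0^1p'(t)\psi_t\dd t$. This gives $\int p'h_s=\int p'h$ for every polynomial $p$, so $h=h_s$.

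Since $\cP$ is dense in $L^2_a$, the Riesz theorem shows that $I_C(h)<\infty$ exactly when \eqref{eq:score} holds for some $s\in L^2_a$, and then $I_C(h)=\|s\|^2$. The two expressions in \eqref{eq:dual} are therefore the squared distance from $\psi_t$ to $\cN$ and the supremum of $\langle s,\psi_t\rangle^2$ over the unit ball of $\cT$. Both equal $\|\psi_t^*\|^2$.
\end{proof}

The error of the estimator is measured, for $t\in(0,1)$, by
\begin{equation*}
\ZZ_n(t)=\sqrt n\big\{G\circ\widehat\phi_n\circ F^{-1}(t)-t\big\},\qquad
\WW_n(t)=\sqrt n\big\{\widetilde F_n\circ F^{-1}(t)-G_n\circ G^{-1}(t)\big\}.
\end{equation*}
The laws of these processes do not depend on $F$ and $G$. Let $f_t$ minimise $\|\psi_t-Rf\|^2+\lambda\|f\|_*^2$ over $\cP_m$, and put
\begin{equation*}
\psi_{n,t}=\psi_t-Rf_t,\qquad \LL_n(t)=n^{-1/2}\sum_{i=1}^n\psi_{n,t}(\bm U_i).
\end{equation*}
Weak convergence in $\ell^\infty(0,1)$ is denoted by $\rightsquigarrow$, with outer expectations where needed.

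\begin{thm}\label{thm:limit}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Uniformly over all symmetric copulas and continuous margins, $\|\ZZ_n-\LL_n\|_\infty+\|\WW_n-\LL_n\|_\infty\to0$ in probability. In addition, $\|\psi_{n,t}\|\le\|\psi_t\|$ for all $n$ and $t$.
\item For every symmetric copula $C$, one has $\|\psi_{n,t}-\psi_t^*\|\to0$ for each $t$, and $\ZZ_n\rightsquigarrow\ZZ_C$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{remark}
If $0<F(x)<1$ and $G$ has a positive derivative at $\phi(x)$, the delta method shows that $\sqrt n\{\widehat\phi_n(x)-\phi(x)\}$ is asymptotically centred normal with variance $\sigma_C^2(F(x))/G'(\phi(x))^2$.
\end{remark}

\subsection{Optimality}

A path of laws $(P_\theta)_{\theta>0}$ is said to have \emph{score} $s\in L^2(\mu)$ at $\mu$ if
\begin{equation*}
\int\Big\{\frac{\mathrm{d}P_\theta^{1/2}-\mathrm{d}\mu^{1/2}}{\theta}-\frac s2\dd\mu^{1/2}\Big\}^2\to0\qquad\text{as }\theta\downarrow0 .
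\end{equation*}
In that case \citep[Lemma 25.14]{vdV1998}, the log-likelihood ratio of $n$ observations from $P_{1/\sqrt n}$ equals, under $\mu$,
\begin{equation}\label{eq:lan}
n^{-1/2}\sum_{i=1}^ns(\bm U_i)-\tfrac12\|s\|^2+o_P(1),
\end{equation}
and the two sequences of laws are mutually contiguous. On the line, finite Fisher information implies that translations have a score \citep{Hajek1972}. The next lemma is the counterpart for changes of the margins. It needs neither symmetry nor regularity.

\begin{lem}\label{lem:flow}
Let $\mu$ be the law of a vector $(U^1,\ldots,U^d)$ with uniform margins, and define $R$ by \eqref{eq:R}. Suppose that $s\in L^2(\mu)$ is orthogonal to $Rf$ for every polynomial $f$, and put $g_j(t)=-\int s(\bm u)\II(u_j\le t)\dd\mu(\bm u)$. Then there are increasing homeomorphisms $\tau_{j,\theta}$ of $[0,1]$ with
$\|\tau_{j,\theta}-\id-\theta g_j\|_\infty=o(\theta)$
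such that the laws of $(\tau_{1,\theta}(U^1),\ldots,\tau_{d,\theta}(U^d))$ have score $s$ at $\mu$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

The main result can now be stated. Known increasing transformations reduce any continuous reference margins to uniform ones, so the reference law is taken to be $\mu$.

\begin{thm}\label{thm:opt}
Let $C$ be any symmetric copula. For each $s\in\cT$ there is a path $(P_{\theta,s})$ with score $s$ at $\mu$, all of whose members have copula $C$ and continuous margins, for which the following hold. Here $\EE_{n,s}$ refers to sampling from $P_{1/\sqrt n,s}$, and $\phi_{n,s}$ is the QQ map of that law.
\begin{enumerate}
\item Let $\overline\phi_n$ be any estimators, which may depend on $C$. Let $t_1,\ldots,t_k\in(0,1)$, and let $\ell:\RR^k\to[0,\infty)$ have closed convex sublevel sets, symmetric about the origin. Then, with $S$ ranging over the finite subsets of $\cT$,
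\begin{equation*}
\sup_S\liminf_{n\to\infty}\max_{s\in S}\EE_{n,s}\,\ell\Big(\sqrt n\{\overline\phi_n(t_j)-\phi_{n,s}(t_j)\}_{j\le k}\Big)\ge\EE\,\ell\big(\{\ZZ_C(t_j)\}_{j\le k}\big).
\end{equation*}
\item Under Assumption~\ref{ass}, $\sqrt n(\widehat\phi_n-\phi_{n,s})\rightsquigarrow\ZZ_C$ under $P_{1/\sqrt n,s}$ for every $s\in\cT$. Thus $\widehat\phi_n$ attains the bound in (i) whenever $\ell$ is bounded and continuous.
\item Under Assumption~\ref{ass}, if $(C_\theta)$ is a path of symmetric copulas with a score at $\mu$, then $\ZZ_n\rightsquigarrow\ZZ_C$ also holds for samples with copula $C_{1/\sqrt n}$ and any continuous margins.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\subsection{Higher dimensions}\label{sec:dim}

Suppose that $X$ and $Y$ are the first two coordinates of an observed $d$-variate vector with continuous margins. Let $\Gamma$ be a given group of coordinate permutations, one of which carries the first coordinate to the second. Call a copula or a function \emph{symmetric} if it is invariant under $\Gamma$, and call a function \emph{antisymmetric} if its average over $\Gamma$ vanishes. This covers exchangeable copulas, and also pairs that are symmetric jointly with continuous covariates. Let $\cP_m$ consist of the antisymmetric polynomials of degree at most $m$ in each variable, and let $\|\cdot\|_*$ involve the derivatives of orders $0$ to $d+2$.

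\begin{thm}\label{thm:dim}
With these definitions, Theorems~\ref{thm:limit} and~\ref{thm:opt} hold for every fixed $d\ge2$ and every such group $\Gamma$.
\end{thm}
\begin{proof}
When $\mu$ is symmetric, $R$ commutes with $\Gamma$. The function $\psi_t$ has the form $a-a\circ\gamma$ with $\gamma\in\Gamma$, so it is antisymmetric. Appendices~\ref{app:limit}--\ref{app:opt} are written for general $d$ and use symmetry only through these facts.
\end{proof}

\section{Multiplier bootstrap}\label{sec:boot}

From here on $d=2$. The law of $\ZZ_C$ depends on the unknown copula, and it is approximated by multipliers, as in \cite{Remillard2009} and \cite{Lyu2022}. No derivative of $C$ has to be estimated. Fix $B\ge1$, and let $\xi_i^{(b)}$, for $i\le n$ and $1\le b\le B$, be independent uniform signs, independent of the sample. Define
\begin{equation*}
\WW_n^{(b)}(t)=n^{-1/2}\sum_{i=1}^n\xi_i^{(b)}\big(\psi_t-\widehat R\widehat f_t\big)(\widehat{\bm U}_i).
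\end{equation*}
For a fixed $k\le B$, let $q_n$ be the $k$th smallest of the numbers $\|\WW_n^{(b)}\|_\infty$.

\begin{thm}\label{thm:boot}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item For every symmetric $C$, the processes $\WW_n,\WW_n^{(1)},\ldots,\WW_n^{(B)}$ converge weakly and jointly to independent copies of $\ZZ_C$.
\item For every $\varepsilon>0$, with the infimum taken over all symmetric $C$ and continuous $F$ and $G$,
\begin{equation*}
\liminf_{n\to\infty}\inf_{C,F,G}\PP\Big\{\sqrt n\,\big|\widetilde F_n(x)-G_n(\phi(x))\big|\le q_n+\varepsilon\ \text{ whenever }0<F(x)<1\Big\}\ge\frac{k}{B+1}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:boot}.
\end{proof}

Part (ii) gives a confidence band for $\phi$ in the style of \cite{Doksum1976}. It also gives a test of $F=G$ under $\mathscr{H}_0$, that is, of exchangeability: reject when the corrected Kolmogorov--Smirnov statistic $\sqrt n\|\widetilde F_n-G_n\|_\infty$ exceeds $q_n+\varepsilon$.

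\section{Comparison with the empirical QQ plot}\label{sec:gain}

The empirical QQ plot has asymptotic variance $\|\psi_t\|^2=2\{t-C(t,t)\}$. By \eqref{eq:dec}, its limit is $\ZZ_C$ plus an independent centred Gaussian process, so the correction does no harm at first order. The next result describes the gain. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\He_k$ are the monic Hermite polynomials orthogonal for $\varphi$.

\begin{prop}\label{prop:gain}
Let $C$ be symmetric.
\begin{enumerate}
\item Suppose that $C$ has a continuously differentiable density on $(0,1)^2$. Then $\sigma_C^2(t)=\|\psi_t\|^2$ for all $t$ if and only if $C(u,v)=uv$.
\item One has $\sigma_C^2(t)=0$ on the support of the measure $A\mapsto\PP(U=V\in A)$.
\item For the uniform metric, $C\mapsto\sigma_C^2(t)$ is upper semicontinuous. The copulas with $\ZZ_C\equiv0$ form a dense $G_\delta$ subset of the symmetric copulas.
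\item For the Gaussian copula with correlation $\rho\in(-1,1)$,
\begin{equation*}
\sigma_C^2(\Phi(z))=\varphi(z)^2\sum_{k\ge1}\frac{\He_{k-1}(z)^2}{(k-1)!}\,w_k,\qquad
w_k=\frac{2(1-\rho^2)}{k(1-\rho^2)+\rho^2+\rho^k}.
\end{equation*}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

In the Gaussian case, Mehler's formula gives the same series for the empirical QQ plot, with weights $2(1-\rho^k)/k$. These agree with $w_k$ for $k=1,2$, so the gain is confined to higher-order components. At the other extreme, (ii) gives $\|\ZZ_n\|_\infty\to0$ in probability for the Cuadras--Aug\'e copulas $\min(u,v)^a(uv)^{1-a}$ with $0<a<1$. The gain is also unbounded among smooth densities. For the equal mixture of the independence copula and a Gaussian copula, (ii) and (iii) give $\sigma_C^2(t)\to0$ as $\rho\to1$, while $\|\psi_t\|^2\to t(1-t)$.

\section{Application to tests of symmetry}\label{sec:test}

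In practice $\widehat\phi_n$ would be used after $\mathscr{H}_0$ has passed a test on the same data. The next theorem shows that, under $\mathscr{H}_0$, such a pretest leaves the limit law unchanged. It applies to all rank tests, including those of \cite{Genest2012} and \cite{Lyu2022}, whether or not their statistics converge. The argument is an asymptotic form of that of \cite{Basu1955}; see also \cite{Hallin2003}.

\begin{thm}\label{thm:indep}
Let $C$ be symmetric and let Assumption~\ref{ass} hold. Let $\Omega_n$ be events determined by the $\widehat{\bm U}_i$ and by auxiliary variables independent of the sample. Then, for every bounded continuous $\Psi$ on $\ell^\infty(0,1)$,
\begin{equation*}
\EE\{\Psi(\ZZ_n)\II(\Omega_n)\}-\EE\Psi(\ZZ_C)\,\PP(\Omega_n)\to0 .
\end{equation*}
\end{thm}

\begin{proof}
Take uniform margins. By Prohorov's theorem, it suffices to consider a subsequence along which $(\II(\Omega_n),\ZZ_n)\rightsquigarrow(\iota,\ZZ_C)$. Let $s=\sum_ja_j\psi^*_{t_j}\in\cT$, a finite sum. By Theorem~\ref{thm:limit} and \eqref{eq:lan}, the log-likelihood ratio for $P_{1/\sqrt n,s}$ is $\sum_ja_j\ZZ_n(t_j)-\|s\|^2/2+o_P(1)$. That law has copula $C$, so it gives $\Omega_n$ the same probability as $\mu$ does. Le Cam's third lemma \citep[Theorem 6.6]{vdV1998} yields
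\begin{equation*}
\EE\Big[\iota\exp\Big\{\sum_ja_j\ZZ_C(t_j)-\|s\|^2/2\Big\}\Big]=\EE\iota .
\end{equation*}
This holds for all $a_j$ and $t_j$. By uniqueness of Laplace transforms, $\iota$ and $\ZZ_C$ are independent.
\end{proof}

The other summand in \eqref{eq:dec} determines the best local power available for testing $\mathscr{H}_0$ itself. Let $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. Call a sequence of tests, based on ranks or not, \emph{valid} if the limit superior of its size over all symmetric copulas and continuous margins is at most $\alpha$.

\begin{thm}\label{thm:power}
Let $C$ be any symmetric copula. Let $(Q_\theta)$ be a path of laws with continuous margins and score $\eta$ at $\mu$, and let $\eta_{\cN}$ be the projection of $\eta$ on $\cN$. The supremum over valid tests of the limit superior of the power against $Q_{1/\sqrt n}$ equals
\begin{equation*}
1-\Phi\big(z_\alpha-\|\eta_{\cN}\|\big).
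\end{equation*}
If $\eta_{\cN}\ne0$, this supremum is approached by the rank tests, indexed by $f\in\cP$ and $\varepsilon>0$, that reject when
\begin{equation}\label{eq:test}
\sqrt n\int f\dd\widehat\mu_n>z_\alpha\Big\{\int(\widehat Rf)^2\dd\widehat\mu_n+\varepsilon\Big\}^{1/2}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\section{Final remarks}\label{sec:final}

At every symmetric copula, local departures from exchangeability split into two orthogonal parts. The first is visible in the ranks and governs the power of symmetry tests. The second is carried by the margins and governs the estimation of the QQ map. Polynomial rank statistics exhaust the first part, and this is why subtracting them leaves nothing to be gained from knowing the copula.

The results are first-order asymptotic statements, and finite sample performance has not been studied here. The linearisation and the coverage bound are uniform in $C$, whereas efficiency is proved at each fixed $C$. When $\sigma_C^2(t)=0$, no rate beyond $o_P(n^{-1/2})$ is claimed. If $\mathscr{H}_0$ fails, the correction need not be centred, and none of the guarantees for $\widehat\phi_n$ applies. The optimal rates in the degenerate case and a data-driven choice of $\lambda$ remain open.

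\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
The setting is that of Section~\ref{sec:dim}. Let $A_{nj}$ be the empirical distribution function of the $j$th coordinates $U_{ij}$ of the $\bm U_i$. Put $\bA_{nj}=\sqrt n(A_{nj}-\id)$ and $\delta_n=\max_j\|A_{nj}-\id\|_\infty=O_P(n^{-1/2})$, and let $\PP_n$ denote the average over the $\bm U_i$. Constants $K$ depend only on $d$, all $O_P$ and $o_P$ terms are uniform in $C$, and $n$ is so large that $1/n\le\lambda\le1$.

Let $e$ be the column vector formed by a basis of $\cP_m$ that is orthonormal for $\|\cdot\|_*$. For a partial derivative $\partial$ of order at most two, the Sobolev embedding theorem gives, in the Euclidean norm,
\begin{equation*}
|\partial e(\bm u)|=\sup\{|\partial f(\bm u)|:f\in\cP_m,\ \|f\|_*\le1\}\le K .
\end{equation*}
For this reason none of the bounds below depends on $m$. Put
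\begin{equation*}
k(\bm w,\bm u)=\sum_j\partial_je(\bm w)\{\II(u_j\le w_j)-w_j\},\qquad r=Re=e+\int k(\bm w,\cdot)\dd\mu(\bm w),
\end{equation*}
and let $r_i=r(\bm U_i)$ and $\widehat r_i=(\widehat Re)(\widehat{\bm U}_i)$. All these vectors are bounded by $K$, and $\int r\dd\mu=0$ because $r$ is antisymmetric.

\medskip\noindent\emph{Step 1: linearisation.} It is claimed that
\begin{equation}\label{eq:lin}
\int e\dd\widehat\mu_n=\PP_nr+O_P(n^{-1}),\qquad \frac1n\sum_{i=1}^n|\widehat r_i-r_i|^2=O_P(n^{-1}).
\end{equation}
Taylor's formula gives $\int e\dd\widehat\mu_n=\PP_ne+n^{-2}\sum_{i,l}k(\bm U_i,\bm U_l)+O(\delta_n^2)$. The kernel $k(\bm w,\bm u)-\int k(\cdot,\bm u)\dd\mu$ is bounded and has mean zero in each argument, so its double average has second moment at most $K/n^2$. This proves the first relation.

Next, $\widehat r_i=e(\widehat{\bm U}_i)+n^{-1}\sum_lk(\widehat{\bm U}_l,\widehat{\bm U}_i)$. Ranking preserves the indicators in $k$, so removing the hats on the right changes this vector by at most $K\delta_n$. Conditionally on $\bm U_i$, the resulting vector is within $K/n$ of $r_i$ in mean square. This proves the second relation.

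\medskip\noindent\emph{Step 2: the regression coefficients.} Put $\Sigma=\int rr^\top\dd\mu$ and $\kappa(t)=\int r\psi_t\dd\mu$, with empirical versions $\widehat\Sigma=n^{-1}\sum_i\widehat r_i\widehat r_i^\top$ and $\widehat\kappa(t)=n^{-1}\sum_i\widehat r_i\psi_t(\widehat{\bm U}_i)$. Then $f_t=\beta(t)^\top e$ and, by \eqref{eq:ridge}, $\widehat f_t=\widehat\beta(t)^\top e$, where
\begin{equation*}
\beta(t)=(\Sigma+\lambda I)^{-1}\kappa(t),\qquad\widehat\beta(t)=(\widehat\Sigma+\lambda I)^{-1}\widehat\kappa(t).
\end{equation*}
For $a\in L^2(\mu)$, the vector $\beta_a=(\Sigma+\lambda I)^{-1}\int ra\dd\mu$ satisfies $\|\beta_a^\top r\|^2+\lambda|\beta_a|^2=\langle\beta_a^\top r,a\rangle$. Consequently,
\begin{equation}\label{eq:contr}
\|\beta_a^\top r\|\le\|a\|,\qquad|\beta_a|\le\lambda^{-1/2}\|a\| .
\end{equation}

By \eqref{eq:lin} and a second moment bound, $\widehat\Sigma-\Sigma=O_P(n^{-1/2})$ in the Frobenius norm. One also has $\sup_t|\widehat\kappa(t)-\kappa(t)|=O_P(n^{-1/2})$. Indeed,
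\begin{equation*}
\frac1n\sum_i\big|\II(\widehat U_{ij}\le t)-\II(U_{ij}\le t)\big|=\big|\lfloor nt\rfloor/n-A_{nj}(t)\big|\le\delta_n+1/n,
\end{equation*}
so by \eqref{eq:lin} it suffices to bound $\sup_t|(\PP_n-\mu)\{r\II(u_j\le t)\}|$. Symmetrise with random signs, condition on the sample and order the terms by $U_{ij}$. The partial sums form a Euclidean martingale with increments at most $K/n$, so Doob's inequality bounds the expected supremum by $Kn^{-1/2}$.

Since $\widehat\beta-\beta=(\widehat\Sigma+\lambda I)^{-1}\{\widehat\kappa-\kappa-(\widehat\Sigma-\Sigma)\beta\}$ and $|\beta(t)|\le\lambda^{-1/2}$, it follows that
\begin{equation}\label{eq:beta}
\sup_t|\widehat\beta(t)-\beta(t)|=O_P(n^{-1/2}\lambda^{-3/2})=o_P(1).
\end{equation}
Put $\KK_n(t)=\sqrt n\,\beta(t)^\top\PP_nr$. As $|\sqrt n\,\PP_nr|=O_P(1)$, relations \eqref{eq:lin} and \eqref{eq:beta} give $\|\sqrt n\,\widehat d_n-\KK_n\|_\infty=o_P(1)$.

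\medskip\noindent\emph{Step 3: equicontinuity.} By \eqref{eq:incr} and \eqref{eq:contr}, the centred function $\Delta=\{\beta(t)-\beta(t')\}^\top r$ satisfies $\|\Delta\|^2\le2|t-t'|$ and $\|\Delta\|_\infty^2\le K|t-t'|/\lambda$. Hence
\begin{equation*}
\EE|\KK_n(t)-\KK_n(t')|^4\le3\|\Delta\|^4+n^{-1}\|\Delta\|_\infty^2\|\Delta\|^2\le K|t-t'|^2 .
\end{equation*}
The process $\KK_n$ has continuous paths and vanishes at $0$ and $1$. By the Kolmogorov--Chentsov theorem, its H\"older norm of exponent $1/5$ is $O_P(1)$. The processes $\bA_{nj}$ are uniform empirical processes, so they too are asymptotically equicontinuous, uniformly in $C$.

\medskip\noindent\emph{Step 4: inversion.} Almost surely, $F_n\circ F^{-1}=A_{n1}$, $G_n\circ G^{-1}=A_{n2}$ and $G\circ G_n^{-1}=A_{n2}^{-1}$. Put $p_n=\widetilde F_n\circ F^{-1}=A_{n1}-\widehat d_n\circ A_{n1}$. Steps 2 and 3 give, in the supremum norm,
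\begin{equation*}
\sqrt n(p_n-\id)=\bA_{n1}-\KK_n+o_P(1).
\end{equation*}
Since $\LL_n=\bA_{n1}-\bA_{n2}-\KK_n$, this proves the assertion on $\WW_n$.

Truncation to $[1/n,1]$ alters $p_n(t)$ only for $t$ within $O_P(n^{-1/2})$ of $0$ or $1$, and by at most $|p_n(t)-t|+1/n$. For such $t$ this is $o_P(n^{-1/2})$, because $\bA_{n1}$ and $\KK_n$ are asymptotically equicontinuous and vanish at both ends. Thus $y_n=A_{n2}^{-1}\circ p_n$ satisfies $A_{n2}\circ y_n=p_n+o_P(n^{-1/2})$, that is,
\begin{equation*}
\ZZ_n=\sqrt n(y_n-\id)=\bA_{n1}-\KK_n-\bA_{n2}\circ y_n+o_P(1).
\end{equation*}
In particular $\|y_n-\id\|_\infty=o_P(1)$, so $\bA_{n2}\circ y_n$ may be replaced by $\bA_{n2}$. Comparing $f_t$ with $f=0$ gives $\|\psi_{n,t}\|\le\|\psi_t\|$, and (i) is proved.

\medskip\noindent\emph{Step 5: the limit.} Fix $C$ and $t$. Each $f\in\cP$ eventually belongs to $\cP_m$, and $\lambda\to0$. Therefore
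\begin{equation*}
\limsup_n\|\psi_{n,t}\|^2\le\inf_{f\in\cP}\|\psi_t-Rf\|^2=\|\psi_t^*\|^2 .
\end{equation*}
As $\psi_{n,t}-\psi_t^*\in\cN$, one has $\|\psi_{n,t}-\psi_t^*\|^2=\|\psi_{n,t}\|^2-\|\psi_t^*\|^2\to0$. Thus $\LL_n(t)-\sqrt n\,\PP_n\psi_t^*\to0$ in mean square. The central limit theorem gives the finite-dimensional limits, and Step 3 gives tightness.
\end{proof}

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

\begin{proof}
Since $R1=1$, the function $s$ has mean zero. Each $g_j$ therefore vanishes at $0$ and $1$, and it is absolutely continuous because the margins of $\mu$ are uniform. By Fubini's theorem, the hypothesis reads
\begin{equation}\label{eq:div}
\int sf\dd\mu=\sum_j\int g_j(u_j)\,\partial_jf(\bm u)\dd\mu(\bm u)\qquad\text{for every polynomial }f.
\end{equation}

\noindent\emph{Step 1: a stopped flow.} Write $g$ for one of the $g_j$, and let $O=\{g\ne0\}$. On a component $J$ of this open set, let $\omega$ be a primitive of $1/g$, and let $y$ be its inverse. If $\sup\omega(J)<\infty$, extend $y$ beyond that value by its limit, which is an end point of $J$. Since $g$ vanishes there, $y$ is continuously differentiable and $y'=g(y)$.

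For $\theta\ge0$, put $x_\theta(u)=y(\omega(u)+\theta)$ on $J$, and $x_\theta(u)=u$ outside $O$. Then $x_\theta$ is continuously differentiable on $O$, and
\begin{equation}\label{eq:ode}
\partial_\theta x_\theta=g\circ x_\theta\ \text{ on }[0,1],\qquad g\,x_\theta'=g\circ x_\theta\ \text{ on }O .
\end{equation}
The first identity and the uniform continuity of $g$ give $\|x_\theta-\id-\theta g\|_\infty=o(\theta)$. As $g$ need not be Lipschitz, $x_\theta$ may have jumps and flat pieces. However, it is strictly increasing outside $D_\theta=\{u\in O:x_\theta(u)\notin O\}$, and it maps $D_\theta$ into a countable set.

Let $\bm x_\theta$ act on coordinate $j$ by the flow of $g_j$, and let $\mu_\theta$ be the image of $\mu$ under $\bm x_\theta$.

\medskip\noindent\emph{Step 2: the evolution of $\mu_\theta$.} Identity \eqref{eq:div} extends to products $\prod_jp_j(u_j)$ of absolutely continuous functions. To see this, approximate each $p_j'$ by polynomials in $L^1[0,1]$ and use the uniform margins.

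Fix $\theta$ and a univariate polynomial $p$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$, and put
\begin{equation*}
p_\varepsilon=p+\chi(g/\varepsilon)\,(p\circ x_\theta-p).
\end{equation*}
This function is absolutely continuous, since $\chi(g/\varepsilon)$ is absolutely continuous with compact support in $O$. By \eqref{eq:ode}, almost everywhere,
\begin{equation*}
gp_\varepsilon'=\chi(g/\varepsilon)\,(gp')\circ x_\theta+\{1-\chi(g/\varepsilon)\}gp'+(g/\varepsilon)\chi'(g/\varepsilon)\,g'\,(p\circ x_\theta-p).
\end{equation*}
As $\varepsilon\to0$, one has $p_\varepsilon\to p\circ x_\theta$ pointwise and boundedly. Also $gp_\varepsilon'\to(gp')\circ x_\theta$ almost everywhere, dominated by a multiple of the integrable function $1+|g'|$.

Apply this approximation to each factor of a monomial $f$, and pass to the limit in \eqref{eq:div} by dominated convergence, which the uniform margins permit. This gives
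\begin{equation*}
\int s\,(f\circ\bm x_\theta)\dd\mu=\int\Big(\sum_jg_j\partial_jf\Big)\circ\bm x_\theta\dd\mu=\frac{\mathrm{d}}{\mathrm{d}\theta}\int f\dd\mu_\theta .
\end{equation*}
Integrate in $\theta$. Moments determine finite signed measures on the cube, so for every bounded Borel function $f$,
\begin{equation}\label{eq:evol}
\int f\dd\mu_\theta-\int f\dd\mu=\int_0^\theta\!\!\int s\,(f\circ\bm x_z)\dd\mu\dd z .
\end{equation}

\noindent\emph{Step 3: a Hellinger bound.} Let $(A_l)$ be a finite Borel partition of the cube, and put $a_l(z)=\mu_z(A_l)$. By \eqref{eq:evol} and the Cauchy--Schwarz inequality, $a_l$ is absolutely continuous, and for almost every $z$,
\begin{equation*}
a_l'(z)^2\le a_l(z)\int s^2\,\II(\bm x_z\in A_l)\dd\mu .
\end{equation*}
For each $\varepsilon>0$, the curve $z\mapsto(\sqrt{a_l(z)+\varepsilon})_l$ thus has Euclidean speed at most $\|s\|/2$. Let $\varepsilon\to0$ and take the supremum over partitions to obtain
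\begin{equation}\label{eq:hell}
\int\big(\mathrm{d}\mu_\theta^{1/2}-\mathrm{d}\mu^{1/2}\big)^2\le\theta^2\|s\|^2/4 .
\end{equation}

\noindent\emph{Step 4: the score of $\mu_\theta$.} Write the Lebesgue decomposition as $\mu_\theta=(1+\theta\zeta_\theta)^2\mu+\nu_\theta$, where $1+\theta\zeta_\theta\ge0$ and $\nu_\theta$ is singular to $\mu$, with total mass $|\nu_\theta|$. Then \eqref{eq:hell} states that $\|\zeta_\theta\|^2+\theta^{-2}|\nu_\theta|\le\|s\|^2/4$. For continuous $f$, this bound and \eqref{eq:evol} give
\begin{equation*}
2\langle f,\zeta_\theta\rangle+O(\theta)=\frac1\theta\Big(\int f\dd\mu_\theta-\int f\dd\mu\Big)\to\langle f,s\rangle .
\end{equation*}
Continuous functions are dense in $L^2(\mu)$, so $\zeta_\theta\to s/2$ weakly. Therefore
\begin{equation*}
\|\zeta_\theta-s/2\|^2+\theta^{-2}|\nu_\theta|\le\tfrac12\|s\|^2-\langle\zeta_\theta,s\rangle\to0 .
\end{equation*}
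This says that $(\mu_\theta)$ has score $s$, and that $|\nu_\theta|=o(\theta^2)$.

\medskip\noindent\emph{Step 5: passing to homeomorphisms.} Fix a coordinate $j$. The set $\{\bm u:u_j\in x_\theta(D_\theta)\}$ is $\mu$-null, and its $\mu_\theta$-mass is at least the Lebesgue measure of $D_\theta$. That measure is therefore at most $|\nu_\theta|=o(\theta^2)$.

By Lusin's theorem, $x_\theta$ is continuous on some compact subset of $(0,1)\setminus D_\theta$ whose complement has measure $o(\theta^2)$. Add the fixed points $0$ and $1$ to this set, and interpolate $x_\theta$ linearly across the gaps. The result is an increasing homeomorphism $\tau_{j,\theta}$. On a gap, $\tau_{j,\theta}-\id$ is a convex combination of the values of $x_\theta-\id$ at the two ends. The gaps have length $o(\theta^2)$, so $\|\tau_{j,\theta}-\id-\theta g_j\|_\infty=o(\theta)$.

Finally, the image of $\mu$ under these homeomorphisms differs from $\mu_\theta$ by $o(\theta^2)$ in total variation, hence by $o(\theta)$ in Hellinger distance. It therefore has the same score.
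\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
Let $s\in\cT$. By definition, $s$ is orthogonal to $Rf$ for antisymmetric polynomials $f$. It is also orthogonal to $Rf$ for symmetric $f$, since $Rf$ is then symmetric. Lemma~\ref{lem:flow} provides a path $(P_{\theta,s})$ with score $s$, copula $C$ and continuous margins. Its QQ map satisfies, uniformly in $t$,
\begin{equation}\label{eq:deriv}
\tau_{2,\theta}\circ\tau_{1,\theta}^{-1}(t)=t+\theta\{g_2(t)-g_1(t)\}+o(\theta)=t+\theta\langle s,\psi_t^*\rangle+o(\theta).
\end{equation}

The local asymptotic minimax theorem \citep[Theorem 25.21]{vdV1998} applies to a Euclidean parameter whose derivative, along paths with scores filling a linear space, is represented by a vector of functions in that space. It bounds the local minimax risk from below by the expected loss of a centred normal vector with the covariance matrix of those functions. By \eqref{eq:deriv}, the space is $\cT$ and the functions are the $\psi_{t_j}^*$. This proves (i).

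Under $\mu$ one has $\sqrt n(\widehat\phi_n-\id)=\ZZ_n$, and $\ZZ_n(t)=\sqrt n\,\PP_n\psi_t^*+o_P(1)$. Consider any path with score $\eta$. By \eqref{eq:lan} and Le Cam's third lemma, the finite-dimensional limits of $\sqrt n(\widehat\phi_n-\id)$ at $\theta=n^{-1/2}$ are those of $\ZZ_C(t)+\langle\eta,\psi_t^*\rangle$. Asymptotic equicontinuity is preserved by contiguity. For $\eta=s$, the shift cancels against \eqref{eq:deriv}, which proves (ii).

For (iii), the margins may be taken uniform, since they do not affect the law of $\ZZ_n$. The score of a path of symmetric copulas is an $L^2(\mu)$ limit of symmetric functions. It is thus orthogonal to $\psi_t^*$, and the shift vanishes.
\end{proof}

\section{Proof of Theorem~\ref{thm:boot}}\label{app:boot}

\begin{proof}
The notation of Appendix~\ref{app:limit} is kept. Put $\xi_i^{(0)}=1$, $\WW_n^{(0)}=\WW_n$ and $\LL_n^{(b)}(t)=n^{-1/2}\sum_i\xi_i^{(b)}\psi_{n,t}(\bm U_i)$. The first task is to show that, uniformly in $C$,
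\begin{equation}\label{eq:bootlin}
\max_{0\le b\le B}\|\WW_n^{(b)}-\LL_n^{(b)}\|_\infty=o_P(1).
\end{equation}
For $b=0$ this is Theorem~\ref{thm:limit}, so let $b\ge1$. The process $t\mapsto n^{-1/2}\sum_i\xi_i^{(b)}\II(U_{ij}\le t)$ converges to a Brownian motion, and its law does not depend on $C$. Replacing $U_{ij}$ by $\widehat U_{ij}$ amounts to evaluating it at the $\lfloor nt\rfloor$th order statistic, the zeroth being $0$. This changes it by $o_P(1)$, uniformly in $t$. For the remaining terms, conditional second moments and \eqref{eq:lin} give
\begin{equation*}
n^{-1/2}\sum_i\xi_i^{(b)}\widehat r_i=O_P(1),\qquad n^{-1/2}\sum_i\xi_i^{(b)}(\widehat r_i-r_i)=O_P(n^{-1/2}).
\end{equation*}
Together with \eqref{eq:beta} and $|\beta(t)|\le\lambda^{-1/2}$, this proves \eqref{eq:bootlin}.

Now draw further independent signs $\epsilon_i$, and swap the coordinates of $\bm U_i$ when $\epsilon_i=-1$. The law of the sample is unchanged. Since $\psi_{n,t}$ is antisymmetric, the swap replaces $\xi_i^{(b)}$ by $\epsilon_i\xi_i^{(b)}$ for $0\le b\le B$, and these are independent uniform signs. Hence $\LL_n^{(0)},\ldots,\LL_n^{(B)}$ are exchangeable for every $n$ and $C$. With probability at least $k/(B+1)$, the norm $\|\LL_n^{(0)}\|_\infty$ is therefore no larger than the $k$th smallest of the other $B$ norms. Since $\sqrt n\{\widetilde F_n(x)-G_n(\phi(x))\}=\WW_n(F(x))$, part (ii) follows from \eqref{eq:bootlin}.

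For (i), each $\LL_n^{(b)}$ has the law of $\LL_n$, which gives tightness. In the finite-dimensional distributions, $\psi_{n,t}$ may be replaced by $\psi_t^*$. The variables $\xi_i^{(b)}\psi_t^*(\bm U_i)$ are uncorrelated across $b$, and the central limit theorem completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

\begin{proof}
For $s\in\cT$ and $h=h_s$, identity \eqref{eq:score} extends to all antisymmetric $f$ of class $C^1$ on the closed square, since their Bernstein polynomials converge in $C^1$. Splitting an arbitrary $f$ of class $C^1$ into its symmetric and antisymmetric parts then gives
\begin{equation}\label{eq:full}
2\langle s,f\rangle=\EE\{h(V)\partial_2f(U,V)-h(U)\partial_1f(U,V)\}.
\end{equation}

\noindent(i) Equality at $t$ means that $\psi_t\in\cT$, and $h_{\psi_t}(v)=2\{t\wedge v-C(t,v)\}$. For the independence copula, \eqref{eq:score} follows by integration by parts in $v$.

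Conversely, suppose that $\psi_t\in\cT$ for all $t$. Let $c$ be the density, and put $\Lambda(a,t)=\int_0^tc(a,b)\dd b$. Use \eqref{eq:full} with $s=\psi_t$ and compactly supported $f$, and integrate by parts. For each $t$ and almost every $(u,v)$, this gives
\begin{equation*}
c(u,v)\{\Lambda(v,t)-\Lambda(u,t)\}+\{t\wedge u-C(t,u)\}\partial_1c(u,v)-\{t\wedge v-C(t,v)\}\partial_2c(u,v)=0 .
\end{equation*}
For almost every $(u,v)$, the left side is absolutely continuous in $t$ and vanishes at rational $t$. Differentiating gives, for almost every $(t,u,v)$,
\begin{equation*}
c(u,v)\{c(v,t)-c(u,t)\}+\{\II(t<u)-\Lambda(t,u)\}\partial_1c(u,v)-\{\II(t<v)-\Lambda(t,v)\}\partial_2c(u,v)=0 .
\end{equation*}
For almost every $t$, all functions here except the indicators are continuous in $(u,v)$. The jump across $u=t$ at a point $v\ne t$ is $\partial_1c(t,v)$, which must therefore vanish. By continuity and symmetry, $c$ is constant.

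\medskip\noindent(ii) Let $\chi$ be odd, smooth and compactly supported, with $\chi'(0)=1$, and let $p$ be a polynomial. Apply \eqref{eq:score} to $f(u,v)=\delta\chi\{(v-u)/\delta\}\,p\{(u+v)/2\}$ and let $\delta\to0$. Dominated convergence gives $\EE\{h(V)p(V)\II(U=V)\}=0$. Hence every $h_s$ with $s\in\cT$ vanishes on the stated support. Taking $s=\psi_t^*$ gives $\sigma_C^2(t)=h_s(t)=0$ there.

\medskip\noindent(iii) Fix $f\in\cP$, and let symmetric copulas $C_k$ converge to $C$. The corresponding functions $Rf$ converge pointwise and, because the margins are uniform, have a common Lipschitz constant. They therefore converge uniformly. As $\psi_t$ is continuous $\mu$-almost everywhere, $\|\psi_t-Rf\|^2$ is a continuous function of $C$. By \eqref{eq:dual}, $\sigma_C^2(t)$ is an infimum of continuous functions, hence upper semicontinuous.

The set where $\ZZ_C\equiv0$ is the intersection of the open sets $\{\sigma_C^2(t)<1/k\}$ over rational $t$ and integers $k\ge1$. By (ii), it contains $(1-\varepsilon)C(u,v)+\varepsilon\min(u,v)$ for every symmetric $C$ and $\varepsilon\in(0,1)$, so it is dense.

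\medskip\noindent(iv) Use the coordinates $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$, and put
\begin{equation*}
b_k(x,y)=\He_k(y)-\frac{\rho}{1-\rho^2}\He_{k-1}(y)(x-\rho y),\qquad s_k(x,y)=\tfrac12\{b_k(x,y)-b_k(y,x)\}.
\end{equation*}
Integration by parts in $y$ gives \eqref{eq:score} for $s_k$, with $h(\Phi(y))=\varphi(y)\He_{k-1}(y)$. Thus $s_k\in\cT$. The identity $\EE\{\He_j(x)\mid y\}=\rho^j\He_j(y)$ gives $\EE(\partial_ys_k\mid y)=\He_{k-1}(y)/w_k$.

For any $s\in\cT$, the derivative $h_s'(t)=2\EE(s\mid U=t)$ is square integrable with mean zero. Write $h_s'\circ\Phi=-\sum_{k\ge1}a_k\He_k$. Then $\zeta=(h_s\circ\Phi)/\varphi=\sum_ka_k\He_{k-1}$ is square integrable for $\varphi$. Apply \eqref{eq:score} to $s_k$ multiplied by symmetric smooth cut-offs that tend to one with gradients tending uniformly to zero. In the limit,
\begin{equation*}
\langle s,s_k\rangle=\EE\{\zeta(y)\partial_ys_k\}=a_k(k-1)!/w_k .
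\end{equation*}
So the $s_k$ are orthogonal, with $\|s_k\|^2=(k-1)!/w_k$. An element of $\cT$ orthogonal to all of them has $h_s=0$, and it vanishes by \eqref{eq:score}. Parseval's identity $\sigma_C^2(t)=\sum_kh_{s_k}(t)^2/\|s_k\|^2$ now gives the formula.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
Decompose $\eta=\eta_0+s+\eta_{\cN}$, where $\eta_0$ is symmetric with mean zero and $s\in\cT$. Let $a$ be continuous and symmetric, with $\int a\dd\mu=0$. Let $\bm\tau_\theta$ be the pair of homeomorphisms defining $P_{\theta,s}$.

For small $\theta$, the law $(1+\theta a)\mu$ is exchangeable with continuous margins, so its image $P_\theta'$ under $\bm\tau_\theta$ satisfies $\mathscr{H}_0$. The density of $P'_\theta$ with respect to $P_{\theta,s}$ is $1+\theta a\circ\bm\tau_\theta^{-1}$, which equals $1+\theta a+o(\theta)$ uniformly. Thus $(P_\theta')$ has score $a+s$.

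By \eqref{eq:lan} and Le Cam's third lemma, the log-likelihood ratio of samples from $Q_{1/\sqrt n}$ and $P'_{1/\sqrt n}$ converges under the latter to a normal law with mean $-\Delta^2/2$ and variance $\Delta^2$, where
\begin{equation*}
\Delta^2=\|\eta-a-s\|^2=\|\eta_0-a\|^2+\|\eta_{\cN}\|^2 .
\end{equation*}
The Neyman--Pearson lemma bounds the limit superior of the power of a valid test by $1-\Phi(z_\alpha-\Delta)$. Letting $a\to\eta_0$ in $L^2(\mu)$ gives the upper bound. If $\eta_{\cN}=0$, the test that rejects with constant probability $\alpha$ attains it.

Now fix $f\in\cP$ and $\varepsilon>0$. By \eqref{eq:lin} with a fixed order $m$, uniformly over symmetric copulas,
\begin{equation*}
\sqrt n\int f\dd\widehat\mu_n=\sqrt n\,\PP_nRf+o_P(1),\qquad\int(\widehat Rf)^2\dd\widehat\mu_n=\|Rf\|^2+o_P(1).
\end{equation*}
The functions $Rf$ are centred and uniformly bounded. Any sequence of symmetric copulas has a subsequence along which $\|Rf\|\to\sigma$, and along it the first statistic converges to $N(0,\sigma^2)$. The limiting rejection probability is then at most $\alpha$, so the test \eqref{eq:test} is valid.

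At the given copula, suppose that $\sigma=\|Rf\|>0$. By Le Cam's third lemma, the power against $Q_{1/\sqrt n}$ tends to
\begin{equation*}
1-\Phi\Big(\frac{z_\alpha\sqrt{\sigma^2+\varepsilon}-\langle Rf,\eta\rangle}{\sigma}\Big).
\end{equation*}
Letting $\varepsilon\to0$ and $Rf\to\eta_{\cN}$ completes the proof.
\end{proof}

\end{document}
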